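\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\lo}{lo}
\DeclareMathOperator{\hi}{hi}
\DeclareMathOperator{\md}{mid}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Sample}{Sample}
\begin{document}
\title{Row--column splitting for convex and nonconvex image deblurring: resolution-independent guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\emph{Total Variation (TV) deblurring} becomes easier if one keeps two copies of the image, regularizes one along rows and the other along columns, and ties them with a quadratic penalty of weight $\beta^2$. The inertial nonconvex ADMM of Sun, Barrio, Rodr\'iguez and Jiang is proved to converge for this split model rather than the original one. We determine for which regularizers $|\cdot|^q$ the two models agree uniformly over all image sizes, blurs $K$, data and regularization weights. Let $B=\beta/\|K\|$. For $q=1$, the worst relative gap between the optimal energies is exactly $B^{-2}$. For $0<q<1$ it decays as $B^{-\Theta(q)}$, and a nearly linear-time rounding turns any pair of copies into one image with almost no increase in energy. For the Potts model, $q=0$, the gap is at least $1/49$ for every $B$. The convex result yields an inertial alternating minimization whose iteration bound does not involve the resolution. In anisotropic TV denoising it reaches relative accuracy $\eps$ within $66/\sqrt{\eps}$ linear-time iterations, for every image and every weight.
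\end{abstract}

\section{Introduction}
Deblurring is the recovery of an $N\times N$ image $u$ from an observation $f=Ku+\text{noise}$, where $K$ is a known linear operator. Since the work of Rudin, Osher and Fatemi \cite{rof}, the standard way to preserve edges has been to penalize differences between neighboring pixels. The anisotropic model minimizes
\begin{equation}\label{model}
F(u):=\frac12\|Ku-f\|^2+\sigma R_1(u)+\sigma R_2(u),
\end{equation}
where $\sigma>0$, and $R_1$ and $R_2$ sum $|\cdot|^q$ over the horizontal and the vertical differences. The choice $q=1$ is the convex TV model, $0<q<1$ gives the nonconvex models valued for their sharp edges \cite{nikolova,hw}, and $q=0$ is the Potts model.

The classical analysis of the nonconvex Alternating Direction Method of Multipliers (ADMM) requires the operator inside the regularizer to be surjective \cite{lipong}, and the image gradient is not. Sun, Barrio, Rodr\'iguez and Jiang \cite{sun} avoid this obstacle by replacing \eqref{model} with
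\begin{align}\label{split}
F_\beta(u_1,u_2):={}&\frac12\|Ku_1-f\|^2+\sigma R_1(u_1)+\sigma R_2(u_2)\nonumber\\
&+\frac{\beta^2}{2}\|u_1-u_2\|^2,
\end{align}
for a large $\beta$. They prove that their inertial ADMM converges to a critical point of \eqref{split}. They do not say how large $\beta$ must be, or how to obtain a good image for \eqref{model} from the pair. Neither copy will do as it stands, since \eqref{split} contains neither $R_2(u_1)$ nor $R_1(u_2)$. The size of $\beta$ matters because their threshold for the ADMM penalty grows like $\beta^4$.

The usual estimate is discouraging even for $q=1$. The function $\sigma R_2$ has Lipschitz constant at most $2\sigma N$, so smoothing theory \cite{nesterov} bounds the gap between the models by $2\sigma^2N^2/\beta^2$. When a fixed scene is sampled more finely, $\sigma$ grows like $N$ and the energy like $N^2$. This estimate therefore asks for $\beta\gg N$. For $q<1$ there is no Lipschitz constant at all.

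Splitting into rows and columns is also the basis of fast convex solvers \cite{barbero,cp,kpr} and of Potts reconstruction methods \cite{swfu,ksw}. The closest nonconvex study is by Kiefer, Storath and Weinmann \cite{ksw}. They quantify the penalty that brings the copies within a given distance, and they project the copies to a feasible image. We know of no earlier comparison of the nonconvex energies that is uniform in the instance.

For convex denoising, Jacobs, L\'eger, Li and Osher \cite{jllo} proved a grid-independent bound of $O(\eps^{-3/2})$ iterations, each using fast Fourier transforms. Their result concerns the isotropic model and absolute accuracy, and its constant depends on the image and the weight. Network flow methods \cite{hochbaum,flow} have a much better dependence on the accuracy, but their time bounds are superlinear in the number of pixels.

In this paper we show that $\beta$ can be chosen from the desired relative accuracy $\eps$ and $\|K\|$ alone if and only if $q>0$. For $q=1$ the exact requirement is $\beta/\|K\|\ge\eps^{-1/2}$. For $0<q<1$ the required ratio lies between $\eps^{-1/q+1/2}$ and $\eps^{-4/q-5/2}$, up to constants depending on $q$. The upper bounds come from rounding procedures that apply to every pair $(u_1,u_2)$, and so to the output of any algorithm for \eqref{split}. In the convex case this gives resolution-independent bounds of $O(\eps^{-1})$ iterations for deblurring and $66\eps^{-1/2}$ iterations for denoising.

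Section~\ref{sec:2} gathers the tools. Section~\ref{sec:3} describes the inertial scheme and the nonconvex rounding. Section~\ref{sec:4} states the main theorems and the lemmas behind them. Section~\ref{sec:5} presents the images that give the lower bounds, and Section~\ref{sec:6} concludes. The proofs are in the Appendixes.

\section{Mathematical tools}\label{sec:2}
Images are real functions on $\Omega=\{1,\dots,N\}^2$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced operator norm. For a pixel $z=(x,y)$ put
\[
D_1u(z)=u(x+1,y)-u(z),\quad D_2u(z)=u(x,y+1)-u(z).
\]
Let $\varphi(s)=|s|^q$, with $\varphi(0)=0$ also when $q=0$. This function is subadditive. For a square $Q$ of pixels, $R_i(u;Q)$ is the sum of $\varphi(D_iu)$ over the edges with both ends in $Q$, and $R_i(u)=R_i(u;\Omega)$. For a nonnegative weight $n$ on pixels, we write $n(Q)=\sum_{z\in Q}n(z)$. We set $F^*=\inf F$ and $F_\beta^*=\inf F_\beta$. The letter $C$ denotes constants that depend only on $q$.

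\begin{definition}
The \emph{splitting gap} $\Gamma_q(B)$ is the least $\Gamma\in[0,\infty]$ such that $F^*\le(1+\Gamma)F_\beta^*$ for all $N$, $K$, $f$, $\sigma$ and all positive $\beta\ge B\|K\|$.
\end{definition}

The reverse inequality $F_\beta^*\le F^*$ always holds, because $F_\beta(u,u)=F(u)$.

\subsection{Directional proximal maps}
For $q=1$ and $\tau>0$, define
\[
\cS_i^{\tau}(w):=\arg\min_v\Big\{\tau R_i(v)+\frac12\|v-w\|^2\Big\}.
\]
This consists of $N$ one-dimensional problems, which can be solved exactly in $O(N^2)$ operations in total \cite[Sec.~4.1]{kpr}.

\begin{lemma}\label{contract}
Let $q=1$. Then $R_1(\cS_2^\tau(w))\le R_1(w)$ for all $w$.
\end{lemma}

Lemma~\ref{contract} is an instance of a classical principle: a translation-invariant $\ell^1$ contraction diminishes total variation. The principle underlies dimensional splitting for conservation laws \cite{cm}, and inequalities of this form appear in the theory of sums of monotone operators \cite{brezis}.

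\subsection{Random quantization}
For $\Delta>0$ and $\omega$ uniform in $[0,1)$, the usual dithered quantizer is $\bar s:=\Delta\lfloor s/\Delta+\omega\rfloor$. It satisfies $\bar 0=0$ and $|\bar s-s|\le\Delta$. Put
\[
\psi_\Delta(s):=\min\{|s|^q,\ \Delta^{q-1}|s|\}.
\]

\begin{lemma}\label{dither}
Let $0<q<1$. If $s$ and $s'$ are quantized with the same $\omega$, then $\E|\bar s-\bar s'|=|s-s'|$ and $\E\varphi(\bar s-\bar s')\le\psi_\Delta(s-s')$.
\end{lemma}

\section{Inertial scheme and rounding algorithm}\label{sec:3}
\subsection{The convex case}
Eliminating the second copy gives $G(w):=\min_vF_\beta(w,v)$. For $q=1$, this is $\sigma R_1(w)$ plus a convex function with gradient
\[
K^*(Kw-f)+\beta^2\big(w-\cS_2^{\sigma/\beta^2}(w)\big).
\]
The gradient is Lipschitz with constant $L=\|K\|^2+\beta^2$. Algorithm~\ref{alg1} is the accelerated method of Beck and Teboulle \cite{fista} applied to $G$, followed by one more column sweep. Alternating minimizations were accelerated in a similar way in \cite{cp}. The final sweep is what will give a guarantee for $F$ itself.

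\begin{algorithm}[h]
\caption{Inertial row--column minimization ($q=1$)}\label{alg1}
\begin{algorithmic}
\REQUIRE $\beta>0$, $u_1^0=u_1^{-1}$, $\theta_0=0$, a number $k\ge1$ of steps
\FOR{$j=0,\dots,k-1$}
\STATE $\theta_{j+1}=\big(1+\sqrt{1+4\theta_j^2}\,\big)/2$
\STATE $\widehat u=u_1^j+\frac{\theta_j-1}{\theta_{j+1}}(u_1^j-u_1^{j-1})$
\STATE $u_2=\cS_2^{\sigma/\beta^2}(\widehat u)$
\STATE $u_1^{j+1}=\cS_1^{\sigma/L}\big(\widehat u-\frac1L[K^*(K\widehat u-f)+\beta^2(\widehat u-u_2)]\big)$
\ENDFOR
\RETURN $u^k=\cS_2^{\sigma/\beta^2}(u_1^k)$
\end{algorithmic}
\end{algorithm}

\subsection{The nonconvex case}\label{sec:round}
Let $0<q<1$. The proximal maps are now discontinuous, so the contraction argument is lost. We use subsampling instead: by subadditivity, keeping a random regular subgrid does not increase $R_1$ or $R_2$ on average. The spacing has to be fine near strong edges, to preserve the data term. It has to be coarse elsewhere, because $\varphi$ magnifies small discrepancies between the copies.

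Fix a pair $(u_1,u_2)$ and parameters $\Lambda>0$, $\eps\in(0,1]$. Let $M$ be the power of two in $[4\eps^{-2},8\eps^{-2})$, and set
\begin{equation}\label{param}
H=20\eps^{-1/q},\qquad \kappa=\eps^{3/q},\qquad \lambda=\eps^{2+6/q}\Lambda .
\end{equation}

Extend $u_1,u_2$ to $\mathbb Z^2$ by tiling the plane with mirror images of $\Omega$. The extensions are $2N$-periodic, and their differences vanish across the mirror lines. Translate both by the same uniformly random vector in $\{0,\dots,2N-1\}^2$. We keep the names $u_1,u_2$ and write $e=u_1-u_2$.

Let $r_0$ be the power of two in $[2MN,4MN)$. Divide a fixed square $Q_0$ of side $r_0$ dyadically, down to \emph{leaves} of side $M$. To each side length $r\in\{M,2M,\dots,r_0\}$ attach
\begin{equation}\label{scales}
h_r=r/M,\qquad t_r=(\lambda r)^{-1/(2-q)},\qquad \Delta_r=\kappa t_r,
\end{equation}
and the weight
\[
n_r(z)=\sum_{i=1}^2\min\Big\{\frac{|D_iu_i(z)|}{t_r},1\Big\}+\frac{\one[\,|e(z)|>t_r]}{h_r}.
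\]
A square $Q$ of side $r>M$ is \emph{light} if $n_r(Q)\le h_r/2$, and \emph{heavy} otherwise. A row or column of $Q$ is \emph{good} if its $n_r$-weight is less than $1$.

Each square $Q$ of side $r$ consists of $M^2$ \emph{cells} of side $h_r$. Its \emph{frame} $\partial Q$ is the union of the cells that touch its sides. For a function $a$ on $Q$, the random function $\Sample_Q(a)$ is defined as follows. Choose one position in a cell uniformly at random, and let $p_P$ be the pixel at that position in each cell $P$. Independently, draw one quantizer with step $\Delta_r$. Then $\Sample_Q(a)$ equals $\bar a(p_P)$ on $P$.

Finally, at scale $r$ we split a real number $s$ into three parts:
\begin{align*}
\lo(s)&=\sign(s)\min\{|s|,10t_r\},\\
\hi(s)&=\sign(s)\max\{|s|-Ht_r,0\},\\
\md(s)&=s-\lo(s)-\hi(s).
\end{align*}
On a light square, Algorithm~\ref{alg2} samples the low part, discards the middle part, and passes the high part to the children.

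\begin{algorithm}[h]
\caption{Rounding of a pair ($0<q<1$)}\label{alg2}
\begin{algorithmic}
\REQUIRE $u_1,u_2,\Lambda,\eps$; on $Q_0$ set $(a,b)=(u_1,u_2)$, $U=0$
\FOR{each dyadic square $Q$, parents before children}
\IF{$Q$ is a leaf}
\STATE add $v=\Sample_Q(a)$ to $U$ on $Q$
\ELSIF{$Q$ is light}
\STATE let $m$ be a value of $a$ on a good row, $m=0$ if possible
\STATE let $v=\Sample_Q(\lo(a-m))$ if $Q\ne Q_0$
\STATE let $v$ be the mean of $\lo(a-m)$ if $Q=Q_0$
\STATE add $m+v$ to $U$ on $Q$
\STATE replace $(a,b)$ by $(\hi(a-m),\hi(b-m))$ on $Q$
\ENDIF
\ENDFOR
\RETURN the restriction $u$ of $U$ to a uniformly random complete copy of $\Omega$ in $Q_0$, with the reflection undone
\end{algorithmic}
\end{algorithm}

Each level of the tree takes $O(r_0^2)$ operations, so the total is $O(\eps^{-4}N^2\log(2N/\eps))$. The algorithm uses neither $K$ nor $f$.

\section{Approximation and convergence analysis}\label{sec:4}
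We first state the theorems and outline the nonconvex argument. The second subsection lists the lemmas that carry it out.

\subsection{Main results}
\begin{theorem}[The splitting gap]\label{th1}
Let $B\ge1$.
\begin{enumerate}
\item For convex TV, $\Gamma_1(B)=B^{-2}$.
\item For $0<q<1$, there are $c_q,C_q>0$, depending only on $q$, such that
\[
c_qB^{-2q/(2-q)}\le\Gamma_q(B)\le C_qB^{-2q/(8+5q)}.
\]
\item For the Potts model, $\Gamma_0(B)\ge1/49$.
\end{enumerate}
\end{theorem}
\smallskip

The upper bounds follow from a stronger statement, in which the pair need not be a minimizer or even a critical point.

\begin{theorem}[Rounding]\label{th2}
Let $B\ge1$, let $\beta\ge B\|K\|$ be positive, and let $(u_1,u_2)$ be any pair of images.
\begin{enumerate}
\item If $q=1$, then $u=\cS_2^{\sigma/\beta^2}(u_1)$ satisfies
\[
F(u)\le(1+B^{-2})F_\beta(u_1,u_2).
\]
\item If $0<q<1$, run Algorithm~\ref{alg2} with $\Lambda=\beta^2/(2\sigma)$ and $\eps=B^{-2q/(8+5q)}$. Its output satisfies
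\[
\E F(u)\le(1+C_q\eps)F_\beta(u_1,u_2).
\]
\end{enumerate}
\end{theorem}
\smallskip

\begin{theorem}[Resolution-independent complexity]\label{th3}
Let $q=1$.
\begin{enumerate}
\item If $\beta=B\|K\|>0$, then for every image $w$ the output of Algorithm~\ref{alg1} satisfies
\[
\frac{F(u^k)}{1+B^{-2}}\le F(w)+\frac{2(1+B^2)\|K\|^2\|w-u_1^0\|^2}{(k+1)^2}.
\]
\item Let $K=I$ and $\eps\in(0,1]$, and let $J$ be the least integer with $2^J\ge\frac32\eps^{-1/2}$. For $\beta=2,4,\dots,2^J$, run $11\beta$ steps of Algorithm~\ref{alg1}. Start the first run at $f$ and each later run at the last $u_1$ of the previous one. Then the final output satisfies $F(u)\le(1+\eps)F^*$, and the total number of steps is at most $66/\sqrt\eps$.
\end{enumerate}
\end{theorem}
\smallskip

To interpret part 1, suppose that $F^*>0$, take $w$ to be a minimizer $u^*$, and put $d=\|K\|\,\|u^*-u_1^0\|/\sqrt{F^*}$. With $B=\eps^{-1/2}\ge1$, we get $F(u^k)\le(1+3\eps)F^*$ as soon as $k\ge2d/\eps$. When a fixed scene is refined, the numerator and denominator of $d$ both scale like $N$. Part 2 has no data-dependent constant at all, and its total cost is $O(N^2/\sqrt\eps)$.

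The main work is part 2 of Theorem~\ref{th2}. Its proof has three steps.

\textbf{I.} On a light square, both copies are close to one constant on all good lines. Large deviations occupy few rows and columns and can be treated at finer scales.

\textbf{II.} Cutting a jump into two comparable pieces multiplies its cost by a constant, because $\varphi$ is strictly concave. Discarding the middle part avoids this loss. A jump is shared between the low and high parts only if it is at least $Ht_r/2$, and then its low part costs only an $O(\eps)$ fraction of it.

\textbf{III.} Squares of different sizes are joined through a functional that records the boundary errors. The cost of joining is concentrated on the frames, which the random translation makes cheap on average. Every loss is then summed over scales with no factor $\log N$.

Three ingredients are borrowed: randomly translated quadtrees \cite{arora}, averaging over translated sampling grids \cite{gobbino}, and truncation around a constant on sets with few jumps \cite{dgcl}.

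\begin{remark}[More directions]
Part 1 of Theorem~\ref{th2} extends to periodic grids of any dimension with $m$ weighted lattice directions, as used to reduce anisotropy. Let $E_i(w)=\min_v\{\sigma R_i(v)+\frac{\beta^2}2\|v-w\|^2\}$, with minimizer $\cS_i(w)$. Each $\cS_j$ commutes with translations and is nonexpansive in $\ell^2$. By the proof of Lemma~\ref{contract}, it is also nonexpansive in $\ell^1$. Hence it increases no $R_i$ and no $E_i$. For $w_0=w$ and $w_j=\cS_j(w_{j-1})$, this gives
\[
\sigma R_j(w_m)+\tfrac{\beta^2}2\|w_j-w_{j-1}\|^2\le E_j(w).
\]
By the Cauchy--Schwarz inequality, $F(w_m)$ is at most $1+mB^{-2}$ times $\frac12\|Kw-f\|^2+\sum_jE_j(w)$.
\end{remark}

\subsection{Technical lemmas}
In this subsection $0<q<1$, and the notation is that of Section~\ref{sec:round}. Define three more weights on pixels:
\begin{align*}
\mu&=\varphi(D_1u_1)+\varphi(D_2u_2)+\Lambda e^2,\\
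\pi_r&=\frac{\Delta_r^{q-1}}{h_r}|e|\,\one\Big[|e|>\frac{\Delta_r}M\Big]
+t_r^q\sum_{i=1}^2\one\Big[|D_iu_i|\ge\frac{Ht_r}2\Big],\\
\chi_r&=(Ht_r)^qn_r+\sum_{i=1}^2\min\{\psi_{\Delta_r}(D_iu_i),(20t_r)^q\}.
\end{align*}
The first is the energy density. The second will bound losses anywhere in a square, and the third will bound losses on its frame.

\begin{lemma}[Sums over scales]\label{sums}
At every pixel,
\[
\sum_rt_r^qn_r\le C\mu,\quad \sum_r\pi_r\le C\eps\mu,\quad \sum_r\chi_r\le\frac{C\mu}{\eps}.
\]
\end{lemma}
\smallskip

When Algorithm~\ref{alg2} reaches a square $Q$, the current pair on $Q$ has the form
\begin{equation}\label{lip}
(a,b)=(g\circ u_1,g\circ u_2),\qquad g\ \text{$1$-Lipschitz}.
\end{equation}
This pair depends on the translation but not on the samples.

\begin{lemma}[Light squares]\label{light}
Let $Q$ be light, of side $r$, and let \eqref{lip} hold. At most $n_r(Q)$ rows and at most $n_r(Q)$ columns fail to be good. If $m$ is any value of $a$ on a good row, then:
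\begin{enumerate}
\item $|a-m|\le5t_r$ on good rows, and $|b-m|\le7t_r$ on good columns;
\item the pixels on the left and right sides with $|a-m|>10t_r$, and those on the top and bottom sides with $|b-m|>10t_r$, number at most $6n_r(\partial Q)$ in total.
\end{enumerate}
\end{lemma}
\smallskip

For functions $v,a,b$ on $Q$, define the \emph{excess}
\begin{align*}
X_Q(v;a,b):={}&R_1(v;Q)+R_2(v;Q)\\
&-R_1(a;Q)-R_2(b;Q)\\
&+\sum_{\text{left, right}}\varphi(v-a)+\sum_{\text{top, bottom}}\varphi(v-b),
\end{align*}
where the sums run over the pixels on the indicated sides of $Q$. Let $\rho(a,b;Q)$ be the number of rows of $Q$ on which $a$ is not identically zero, plus the number of columns on which $b$ is not identically zero.

\begin{lemma}[Sampling]\label{sample}
Let $a,b$ be any functions on a square $Q$ of side $r$, and let $v=\Sample_Q(a)$. Then $\E\sum_Q|v|=\sum_Q|a|$ and
\begin{align*}
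\E X_Q(v;a,b)\le C\Big[&\Delta_r^q\rho(a,b;Q)+\Psi\\
&+\frac{\Delta_r^{q-1}}{h_r}\sum_Q|a-b|\Big].
\end{align*}
Here $\Psi$ is the sum of $\psi_{\Delta_r}(D_1a)$ and $\psi_{\Delta_r}(D_2b)$ over the horizontal and vertical edges, respectively, that lie inside a cell of $\partial Q$. In particular, $\Psi=0$ for a leaf.
\end{lemma}
\smallskip

\begin{lemma}[Gluing]\label{glue}
For $u_1,u_2$ on $\Omega$, put
\[
\cE=R_1(u_1)+R_2(u_2)+\Lambda\|u_1-u_2\|^2.
\]
The output of Algorithm~\ref{alg2} satisfies
\begin{align}
\E[R_1(u)+R_2(u)]&\le R_1(u_1)+R_2(u_2)+C\eps\,\cE,\label{g1}\\
\E\|u-u_1\|^2&\le C\eps^{-8/q-3}\,\cE/\Lambda.\label{g2}
\end{align}
\end{lemma}

\section{Extremal images}\label{sec:5}
The results are worst-case statements, so we test them on explicit images rather than by simulation. In both examples $K=I$, $\sigma=1$ and $\beta=B$.

\begin{proposition}\label{stripes}
Let $q=1$, $N=2$ and $f(x,y)=(-1)^y$. Then $F^*=2$ and $F_\beta^*\le2/(1+B^{-2})$.
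\end{proposition}
\smallskip

For $0\le q<1$, the example is a faint vertical edge running through a scatter of bright pixels. Let $N\ge16$ be a multiple of $4$, and put
\[
A=2\cdot24^{1/(1-q)},\qquad \eta=\big(6(1+B^2)\big)^{-1/(2-q)}.
\]
Row $y$ has one \emph{spike}. It is at $x=N/2-1$ if $y$ is even, and at $x=N/2+2$ if $y$ is odd. Let $f=A$ at the spikes and $f=\eta\,\one[x>N/2]$ elsewhere. The cost of an isolated spike is
\[
c_*=\min_s\big\{\tfrac12(s-A)^2+4\varphi(s)\big\}.
\]

\begin{proposition}\label{dust}
For this image,
\begin{align*}
F_\beta^*&\le N(c_*+\eta^q/12),\\
F^*&\ge N(c_*+\eta^q/6)-C\eta^{q-1}\sqrt N.
\end{align*}
\end{proposition}
\smallskip

In the split model, each row hides the faint jump inside its own spike at no regularization cost. A single image must also pay for the edge between the spikes. For $q=0$, the proposition shows that a constant gap persists until $\beta$ is at least of order $\sqrt N$.

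\section{Conclusion}\label{sec:6}
For every $q\in(0,1]$, the split model of \cite{sun} approximates the TV$^q$ deblurring model with a coupling weight independent of the image, its size and the regularization weight. For the Potts model it does not. In the convex case the exact gap leads to an inertial method with linear-time sweeps and a resolution-independent iteration bound.

For $0<q<1$, our upper and lower exponents are both of order $q$ but do not coincide, and the exact exponent remains open. The nonconvex rounding transfers the energy achieved for \eqref{split} to \eqref{model}; it does not minimize either model globally.

\section*{Appendix A: proofs of Lemmas \ref{contract} and \ref{dither}}
Let $v,v'$ be the one-dimensional proximal images of two columns $w,w'$, and let $D$ be the forward difference. Optimality gives $w-v=D^*\xi$ with $\xi_j\in\tau\,\partial|\cdot|((Dv)_j)$, and likewise for $w'$. Put $s=\sign(v-v')$. If $(Ds)_j>0$, then $(Dv)_j>(Dv')_j$, and so $\xi_j\ge\xi_j'$. The case $(Ds)_j<0$ is symmetric. Hence $\langle Ds,\xi-\xi'\rangle\ge0$, and
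\[
\|v-v'\|_1=\langle s,w-w'\rangle-\langle Ds,\xi-\xi'\rangle\le\|w-w'\|_1 .
\]
Summing over pairs of adjacent columns proves Lemma~\ref{contract}.

The quantizer is nondecreasing and $\E\bar s=s$, so $\E|\bar s-\bar s'|=|s-s'|$. Jensen's inequality gives $\E\varphi(\bar s-\bar s')\le|s-s'|^q$. Since $\bar s-\bar s'\in\Delta\mathbb Z$, we also have $\varphi(\bar s-\bar s')\le\Delta^{q-1}|\bar s-\bar s'|$. This proves Lemma~\ref{dither}.

\section*{Appendix B: proof of Lemma \ref{sums}}
The numbers $t_r$ form a geometric sequence with ratio $2^{-1/(2-q)}$, and \eqref{scales} gives
\begin{equation}\label{ident}
t_r^q=\lambda rt_r^2,\qquad t_r^q/h_r=M\lambda t_r^2.
\end{equation}
Let $d$ stand for $|D_1u_1|$ or $|D_2u_2|$. The first bound follows from
\begin{gather*}
\sum_{t_r\le d}t_r^q+\sum_{t_r>d}d\,t_r^{q-1}\le Cd^q,\\
\sum_{t_r<|e|}M\lambda t_r^2\le CM\lambda e^2\le C\Lambda e^2 .
\end{gather*}

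For the second bound, \eqref{param} gives $\kappa^{q-2}M^2\lambda\le64\eps\Lambda$. By \eqref{ident}, the first terms of $\pi_r$ therefore sum to
\[
\sum_{t_r<M|e|/\kappa}\kappa^{q-1}M\lambda t_r|e|\le C\kappa^{q-2}M^2\lambda e^2\le C\eps\Lambda e^2.
\]
The remaining terms satisfy $\sum_{t_r\le2d/H}t_r^q\le CH^{-q}d^q\le C\eps d^q$.

For the third bound, the first term of $\chi_r$ is covered by the first bound and $H^q\le20/\eps$. Now consider $\min\{\psi_{\Delta_r}(d),(20t_r)^q\}$. The scales with $\Delta_r>d$ and those with $20t_r<d$ give two geometric sums, each at most $Cd^q$. There are at most $C(1+\log(1/\kappa))\le C/\eps$ other scales, and each contributes at most $d^q$.

\section*{Appendix C: proof of Lemma \ref{light}}
We drop the subscript $r$. A line that is not good has weight at least $1$, which proves the first assertion. Call a pixel \emph{mismatched} if $|e|>t$. At other pixels $|a-b|\le t$, by \eqref{lip}. A good line contains fewer than $h$ mismatched pixels. Moreover, $a$ varies by less than $t$ along a good row, and $b$ varies by less than $t$ along a good column.

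Take two good rows. Since $2h+h/2<r$, some good column meets both of them at pixels that are not mismatched. Follow the first row, switch from $a$ to $b$, follow the column, switch back, and follow the second row. Each of these five moves changes the value by at most $t$, so $|a-m|\le5t$ on good rows. Every good column meets some good row at a pixel that is not mismatched, so $|b-m|\le7t$ on good columns. This proves part 1.

Let $W$ be the strip formed by the $h$ leftmost columns. At least $h/2$ of these columns are good, and $W$ contains at most $h\,n(W)$ mismatched pixels. Hence some good column in $W$ has at most $2n(W)$ mismatched pixels. Exclude the rows through these pixels. Exclude also the rows whose part in $W$ has weight at least $1$; there are at most $n(W)$ of them. In every other row, the leftmost pixel satisfies $|a-m|\le t+t+7t$.

Thus the left side has at most $3n(W)$ exceptional pixels. The right side is treated in the same way. For the top and bottom sides, exchange rows with columns and $a$ with $b$. The four strips lie in $\partial Q$ and cover each pixel at most twice, which proves part 2.

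\section*{Appendix D: proof of Lemma \ref{sample}}
We again drop the subscript $r$. The identity for $\E\sum|v|$ follows from Lemma~\ref{dither} with $s'=0$. Quantize $a$ and $b$ with the same $\omega$, and let $\E'$ denote expectation over the sampling position only.

Two horizontally adjacent cells are joined by $h$ edges. On each of them, the cost of $v$ is at most the sum of $\varphi(D_1\bar a)$ along the row segment between the two sampled pixels. Every row is sampled with probability $1/h$, so
\[
\E'R_1(v;Q)\le R_1(\bar a;Q).
\]
For vertically adjacent cells, first switch from $\bar a$ to $\bar b$ at both sampled pixels. Every pixel is sampled with probability $h^{-2}$, so
\[
\E'R_2(v;Q)\le R_2(\bar b;Q)+\frac2h\sum_Q\varphi(\bar a-\bar b).
\]

Let $z$ be a pixel on the left side of $Q$, in the cell $P$. Let $z'$ be the pixel in the row of $z$ and the column of $p=p_P$. Then
\begin{align*}
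\varphi(v(z)-\bar a(z))\le{}&\varphi(\bar a(z')-\bar a(z))+\varphi(\bar b(p)-\bar b(z'))\\
&+\varphi((\bar a-\bar b)(z'))+\varphi((\bar a-\bar b)(p)).
\end{align*}
Sum over the $h$ such pixels in $P$ and apply $\E'$. The result is at most
\[
R_1(\bar a;P)+R_2(\bar b;P)+\frac2h\sum_P\varphi(\bar a-\bar b).
\]
The right side of $Q$ is handled identically. On the top and bottom sides the same bound holds for $\varphi(v-\bar b)$, by using the pixel in the column of $z$ and the row of $p$.

Replacing $\bar a,\bar b$ by $a,b$ on the sides costs at most $2\Delta^q\rho(a,b;Q)$, because the quantizer fixes zero. Finally take the expectation in $\omega$. By Lemma~\ref{dither},
\[
\E R_1(\bar a;Q)\le R_1(a;Q),\qquad \E R_2(\bar b;Q)\le R_2(b;Q).
\]
The same lemma bounds the frame terms by $2\Psi$ and gives $\E\varphi(\bar a-\bar b)\le\Delta^{q-1}|a-b|$. Adding the estimates proves the lemma.

\section*{Appendix E: proof of Lemma \ref{glue}}
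Until Step 4 the translation is fixed, and $\E$ refers to the samples. For a square $Q$, let $(a,b)$ be the pair with which it is reached. Let $U_Q$ be the sum of the contributions made to $U$ by $Q$ and its descendants. Write
\[
\rho_Q=\rho(a,b;Q),\qquad X(Q)=X_Q(U_Q;a,b).
\]

\emph{Step 1: supports.} Let $Q$ have side $r$, and let $Q'$ be one of its children. If $Q$ is heavy, then $\rho_{Q'}\le r\le2Mn_r(Q)$. If $Q$ is light, Lemma~\ref{light} shows that $\hi(a-m)$ vanishes on good rows and $\hi(b-m)$ vanishes on good columns. Hence $\rho_{Q'}\le2n_r(Q)$. Since $t_{r/2}\le2t_r$, Lemma~\ref{sums} gives
\begin{equation}\label{pack}
\sum_{Q\ne Q_0}t_{r(Q)}^q\,\rho_Q\le CM\mu(Q_0),
\end{equation}
where $r(Q)$ is the side of $Q$.

On a light square put $a^\circ=\lo(a-m)$ and $a^+=\hi(a-m)$, and define $b^\circ,b^+$ likewise. Then
\begin{equation}\label{rholo}
\rho(a^\circ,b^\circ;Q)\le4\rho_Q.
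\end{equation}
This is clear if $m=0$. If $m\neq0$, then $a$ vanishes nowhere on the good rows. In that case $\rho_Q\ge r/2$, while the left side is at most $2r$.

\emph{Step 2: the regularizer.} We claim that every $Q\ne Q_0$ of side $r$ satisfies
\begin{align}\label{rec}
\E X(Q)\le{}&\sum_{Q'\text{ child of }Q}\E X(Q')\nonumber\\
&+C\big[\Delta_r^q\rho_Q+\pi_r(Q)+\chi_r(\partial Q)\big].
\end{align}

For any functions $v,a,b$, the excess on a square is at most the sum of the excesses on its children. Indeed, a horizontal edge $zz'$ between two children satisfies
\begin{align*}
\varphi(v(z')-v(z))\le{}&\varphi(a(z')-a(z))\\
&+\varphi((v-a)(z))+\varphi((v-a)(z')).
\end{align*}
The same holds for vertical edges with $b$, and each side term of a child is used once. This proves \eqref{rec} for heavy squares.

Now let $Q$ be light, and let $U'$ equal $U_{Q'}$ on each child $Q'$. Then $U_Q=m+v+U'$, and
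\begin{equation}\label{dec}
a-U_Q=(a^\circ-v)+\md(a-m)+(a^+-U').
\end{equation}
The same identity holds for $b$.

Suppose that both $\lo$ and $\hi$ take different values at two numbers $s,s'$. Then $|s-s'|\ge(H-10)t_r\ge Ht_r/2$. Both maps are $1$-Lipschitz, so for all $s,s'$,
\begin{align*}
&\varphi(\lo s-\lo s')+\varphi(\hi s-\hi s')\\
&\qquad\le\varphi(s-s')+(20t_r)^q\,\one[\,|s-s'|\ge Ht_r/2].
\end{align*}
Also $|\md|\le Ht_r$, and $\md$ vanishes on $[-10t_r,10t_r]$. Using subadditivity, \eqref{lip}, \eqref{dec} and part 2 of Lemma~\ref{light}, we obtain
\begin{align*}
X(Q)\le{}&X_Q(v;a^\circ,b^\circ)+X_Q(U';a^+,b^+)\\
&+C\pi_r(Q)+6(Ht_r)^qn_r(\partial Q).
\end{align*}
The second term is at most $\sum_{Q'}X(Q')$, and the last is at most $6\chi_r(\partial Q)$.

Apply Lemma~\ref{sample} to the first term. We have $|D_1a^\circ|\le\min\{|D_1u_1|,20t_r\}$, and similarly for $D_2b^\circ$. Hence $\Psi\le\chi_r(\partial Q)$. Next, $|a^\circ-b^\circ|\le|e|$, and by \eqref{rholo} this difference is nonzero on at most $4r\rho_Q$ pixels. Separating the pixels with $|e|\le\Delta_r/M$ from the others gives
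\[
\frac{\Delta_r^{q-1}}{h_r}\sum_Q|a^\circ-b^\circ|\le4\Delta_r^q\rho_Q+\pi_r(Q).
\]
This proves \eqref{rec} for light squares. For a leaf, apply Lemma~\ref{sample} and the last estimate directly to $(a,b)$, with $\Psi=0$. The claim follows.

The root adds only a constant to $U$. The pair that it passes on has no more directional variation than $(u_1,u_2)$, by \eqref{lip}. Sum \eqref{rec} over the tree, and use \eqref{pack}, the bound $\kappa^qM\le8\eps$ and Lemma~\ref{sums}. This yields
\begin{align}\label{reg}
\E\sum_{i=1}^2R_i(U;Q_0)\le{}&\sum_{i=1}^2R_i(u_i;Q_0)+C\eps\mu(Q_0)\nonumber\\
&+C\sum_r\chi_r(Z_r),
\end{align}
where $Z_r$ is the union of the frames of the squares of side $r$.

\emph{Step 3: the distance.} Iterating \eqref{dec} gives $u_1-U=\zeta+\sum_rw_r$ on $Q_0$. Here $\zeta$ is the term $a^\circ-v$ of the root if the root is light, and $\zeta=0$ otherwise. On a square of side $r$, the function $w_r$ equals
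\begin{itemize}
\item $a^\circ-v+\md(a-m)$ on a light square other than $Q_0$;
\item $\md(a-m)$ on a light root;
\item $a-v$ on a leaf, and $0$ on a heavy square.
\end{itemize}
On a leaf $v=\bar a$, so $|a-v|\le\Delta_r\one[a\ne0]$. In all cases, therefore, $|w_r|\le2Ht_r$. The middle part vanishes on good rows. Together with Lemma~\ref{sample} and \eqref{rholo}, this gives
\[
\E\sum_Q|w_r|\le Crt_r\big(\rho_Q+Hn_r(Q)\big),
\]
where the term $\rho_Q$ is absent for $Q_0$.

Since $t_r$ decreases geometrically, at every pixel
\[
\Big(\sum_r|w_r|\Big)^2\le2\sum_r|w_r|\sum_{r'\ge r}|w_{r'}|\le CH\sum_rt_r|w_r|.
\]
Now \eqref{ident}, \eqref{pack} and Lemma~\ref{sums} give
\[
\E\Big\|\sum_rw_r\Big\|^2\le CH(H+M)\mu(Q_0)/\lambda.
\]

If the root is light, then
\[
\|\zeta\|^2=\frac1{2r_0^2}\sum_{z,z'\in Q_0}|a^\circ(z)-a^\circ(z')|^2 .
\]
Write each difference as a difference of $a^\circ$ along a row, a difference of $b^\circ$ along a column, and two values of $\pm(a^\circ-b^\circ)$. The square of each of the first two is at most $400t_{r_0}^2$ times the $n_{r_0}$-weight of its line. Since $\lambda\le\Lambda$, it follows that
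\[
\|\zeta\|^2\le Cr_0t_{r_0}^2n_{r_0}(Q_0)+C\sum_{Q_0}e^2\le C\mu(Q_0)/\lambda.
\]
Finally $H(H+M)\le C\eps^{-2/q-1}$. With \eqref{param}, we conclude that
\begin{equation}\label{dist}
\E\sum_{Q_0}|U-u_1|^2\le C\eps^{-8/q-3}\mu(Q_0)/\Lambda .
\end{equation}

\emph{Step 4: averaging.} Now average over the translation as well. The laws of $\mu(z)$ and $\chi_r(z)$ do not depend on $z$, and
\[
\E\mu(z)=\cE/N^2,\qquad \E\varphi(D_iu_i(z))=R_i(u_i)/N^2,
\]
where the right-hand sides refer to the original images on $\Omega$. The set $Z_r$ is deterministic and has at most $4r_0^2/M\le\eps^2r_0^2$ pixels. By Lemma~\ref{sums},
\[
\E\sum_r\chi_r(Z_r)\le C\eps\,(r_0/N)^2\cE.
\]
Thus the averaged right-hand sides of \eqref{reg} and \eqref{dist} are at most $(r_0/N)^2$ times those of \eqref{g1} and \eqref{g2}.

For every translation, $Q_0$ contains at least $(r_0/N-2)^2$ disjoint complete copies of $\Omega$. Since $r_0/N\ge8/\eps$, this number is at least $(r_0/N)^2/(1+\eps)$. Choosing one copy uniformly gives \eqref{g1} and \eqref{g2}, after enlarging $C$.

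\section*{Appendix F: proof of Theorem \ref{th2}}
1) The Cauchy--Schwarz inequality gives
\begin{align*}
\|Ku-f\|^2&\le\big(\|Ku_1-f\|+B^{-1}\beta\|u-u_1\|\big)^2\\
&\le(1+B^{-2})\big(\|Ku_1-f\|^2+\beta^2\|u-u_1\|^2\big).
\end{align*}
By Lemma~\ref{contract}, $R_1(u)\le R_1(u_1)$. Hence $F(u)\le(1+B^{-2})F_\beta(u_1,u)$. It remains to note that $u$ minimizes $F_\beta(u_1,\cdot)$.

2) For $\eps\le1$,
\[
\tfrac12\|Ku-f\|^2\le\tfrac{1+\eps}2\|Ku_1-f\|^2+\eps^{-1}\|K\|^2\|u-u_1\|^2 .
\]
We have $\sigma\cE\le F_\beta(u_1,u_2)$ and
\[
\|K\|^2/\Lambda\le2\sigma B^{-2}=2\sigma\eps^{8/q+5}.
\]
By \eqref{g2}, the last term in the first display has expectation at most $C\eps F_\beta(u_1,u_2)$. Adding $\sigma$ times \eqref{g1} finishes the proof.

\section*{Appendix G: proof of Theorem \ref{th3}}
1) We recall the argument of \cite{fista}, since we need it for an arbitrary comparison image. The proximal gradient step satisfies, for every image $p$,
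\[
G(u_1^{j+1})\le G(p)+\tfrac L2\big(\|\widehat u-p\|^2-\|u_1^{j+1}-p\|^2\big)
\]
\cite[Lemma 2.3]{fista}. Take $p=(1-\theta_{j+1}^{-1})u_1^j+\theta_{j+1}^{-1}w$. By convexity and $\theta_{j+1}^2-\theta_{j+1}=\theta_j^2$, the quantity
\[
\theta_j^2\big(G(u_1^j)-G(w)\big)+\tfrac L2\|u_1^{j-1}+\theta_j(u_1^j-u_1^{j-1})-w\|^2
\]
is nonincreasing in $j$. Since $\theta_k\ge(k+1)/2$ and $G\le F$, we get
\begin{equation}\label{fis}
G(u_1^k)\le F(w)+\frac{2L\|w-u_1^0\|^2}{(k+1)^2}.
\end{equation}
The first part of Appendix F is valid for every $B>0$ and gives $F(u^k)\le(1+B^{-2})G(u_1^k)$.

2) Let $u^*$ minimize $F$. We show by induction that the run with parameter $\beta$ starts with
\begin{equation}\label{ind}
\|u_1^0-u^*\|^2\le48F^*/\beta^2.
\end{equation}
For $\beta=2$, this follows from $\|f-u^*\|^2\le2F^*$.

Assume \eqref{ind}. Since $L=1+\beta^2\le\frac54\beta^2$ and $k=11\beta$, inequality \eqref{fis} gives $G(u_1^k)\le(1+\beta^{-2})F^*$. Moreover $G(u^*)\le F^*$, and Theorem~\ref{th2} gives $\min G\ge(1-\beta^{-2})F^*$. The function $G$ is $1$-strongly convex. So $u_1^k$ and $u^*$ are within $2\sqrt{F^*}/\beta$ and $\sqrt{2F^*}/\beta$, respectively, of its minimizer. Therefore $\|u_1^k-u^*\|^2\le12F^*/\beta^2$, which is \eqref{ind} for $2\beta$.

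The last output satisfies
\[
F(u)\le(1+4^{-J})^2F^*\le(1+\tfrac94\,4^{-J})F^*\le(1+\eps)F^*.
\]
The number of steps is less than $22\cdot2^J\le66/\sqrt\eps$.

\section*{Appendix H: proofs of Propositions \ref{stripes} and \ref{dust}}
In Proposition~\ref{stripes}, a column with values $s,s'$ costs
\[
\tfrac12(s+1)^2+\tfrac12(s'-1)^2+|s-s'|\ge1 .
\]
Hence $F^*=F(0)=2$. Direct substitution gives $F_\beta(f/(1+B^2),0)=2B^2/(1+B^2)$.

We turn to Proposition~\ref{dust}. Note that $\eta<1/2$ and $A\ge48$. Thus $c_*\le4A^q<A^2/8$, and $c_*$ is attained at some $s_*\ge A/2$.

\emph{The split model.} Let $u_2$ equal $s_*$ at the spikes and $f$ elsewhere. In each row, let $u_1$ equal $0$ to the left of the spike, $s_*$ at the spike, and $\eta$ to its right. Then $R_1(u_1)$ and $R_2(u_2)$ are both at most $2N\varphi(s_*)$. The two copies differ at exactly one pixel per row, and there by $\eta$. Hence
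\[
F_\beta(u_1,u_2)\le N\big(c_*+\tfrac12(1+B^2)\eta^2\big)=N(c_*+\eta^q/12).
\]

\emph{The original model.} It suffices to consider $u$ with $F(u)\le F(f)\le CN$. Then $\|u-f\|^2\le CN$. So there are columns $x_0\le N/4$ and $x_1>3N/4$ on which the sum of $(u-f)^2$ is at most $C$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{ends}
\sum_y\big(|u(x_0,y)|+|u(x_1,y)-\eta|\big)\le C\sqrt N.
\end{equation}
We shall use twice the elementary inequality
\begin{equation}\label{conc}
\varphi(s-v)\ge s^q-s^{q-1}|v|\qquad(s>0,\ v\in\mathbb R).
\end{equation}

Consider a spike outside the first and last rows. Let $s$ be the value of $u$ there, and let $v_1,\dots,v_4$ be the values at its neighbors. Then
\begin{equation}\label{spike}
\tfrac12(s-A)^2+\sum_{j=1}^4\varphi(s-v_j)\ge c_*-\frac1{24}\sum_{j=1}^4|v_j|.
\end{equation}
If $s<A/2$, the first term alone exceeds $c_*$. Otherwise, use \eqref{conc} and $s^{q-1}\le1/24$. No two spikes are adjacent, so distinct spikes use distinct edges.

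Let $\gamma_y$ be the path from $(x_0,y)$ to $(x_1,y)$ that follows row $y$ and bypasses its spike through the three nearest pixels of row $y+1$. For $y=N$, use row $N-1$ instead. These paths avoid all spikes, and every edge lies on at most three of them. Let $V_y$ be the sum of $\varphi$ over the differences of $u$ along $\gamma_y$. The edges that touch no spike then contribute at least $\frac13\sum_yV_y$ to $F(u)$.

A pixel $z$ in row $y$ that is adjacent to a spike lies on $\gamma_y$. It satisfies
\[
|u(z)|\le V_y+|u(x_0,y)|+4(u(z)-f(z))^2 .
\]
If $|u(z)|>1$, the last term suffices, because $|f(z)|\le1/2$. Otherwise the first two terms suffice, because $\min\{|\cdot|,1\}$ is subadditive and is at most $\varphi$.

Each row contains at most four neighbors of spikes, counted with multiplicity, and each pixel is adjacent to at most two spikes. The terms subtracted in \eqref{spike} therefore total at most
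\[
\frac16\sum_yV_y+C\sqrt N+\frac13\sum_{\text{non-spikes}}(u-f)^2 .
\]
The last sum is absorbed by the data term off the spikes. We obtain
\[
F(u)\ge(N-2)c_*+\frac16\sum_yV_y-C\sqrt N .
\]
Finally, $V_y\ge\varphi(u(x_1,y)-u(x_0,y))$. By \eqref{conc} with $s=\eta$ and by \eqref{ends},
\[
\sum_yV_y\ge N\eta^q-C\eta^{q-1}\sqrt N.
\]
This proves the proposition.

\section*{Appendix I: proof of Theorem \ref{th1}}
The upper bounds follow from Theorem~\ref{th2} by taking the infimum over pairs. Proposition~\ref{stripes} gives $\Gamma_1(B)\ge B^{-2}$. For $0\le q<1$, let $N\to\infty$ in Proposition~\ref{dust}. This gives
\[
\Gamma_q(B)\ge\frac{\eta^q}{12c_*+\eta^q}\ge\frac{(12B^2)^{-q/(2-q)}}{12c_*+1}.
\]
The constant $c_*$ depends only on $q$. For $q=0$ it equals $4$, and the bound is $1/49$.

\begin{thebibliography}{99}
\bibitem{rof} L. I. Rudin, S. Osher, and E. Fatemi, ``Nonlinear total variation based noise removal algorithms,'' \emph{Physica D}, vol. 60, 1992.
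\bibitem{nikolova} M. Nikolova, M. K. Ng, S. Zhang, and W.-K. Ching, ``Efficient reconstruction of piecewise constant images using nonsmooth nonconvex minimization,'' \emph{SIAM J. Imaging Sci.}, vol. 1, 2008.
\bibitem{hw} M. Hinterm\"uller and T. Wu, ``Nonconvex TV$^q$-models in image restoration: analysis and a trust-region regularization-based superlinearly convergent solver,'' \emph{SIAM J. Imaging Sci.}, vol. 6, 2013.
\bibitem{lipong} G. Li and T. K. Pong, ``Global convergence of splitting methods for nonconvex composite optimization,'' \emph{SIAM J. Optim.}, vol. 25, 2015.
\bibitem{sun} T. Sun, R. Barrio, M. Rodr\'iguez, and H. Jiang, ``Inertial nonconvex alternating minimizations for the image deblurring,'' arXiv:1907.12945, 2019.
\bibitem{nesterov} Y. Nesterov, ``Smooth minimization of non-smooth functions,'' \emph{Math. Program.}, vol. 103, 2005.
\bibitem{barbero} \'A. Barbero and S. Sra, ``Modular proximal optimization for multidimensional total-variation regularization,'' arXiv:1411.0589, 2014.
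\bibitem{cp} A. Chambolle and T. Pock, ``A remark on accelerated block coordinate descent for computing the proximity operators of a sum of convex functions,'' \emph{SMAI J. Comput. Math.}, vol. 1, 2015.
\bibitem{kpr} V. Kolmogorov, T. Pock, and M. Rolinek, ``Total variation on a tree,'' arXiv:1502.07770, 2015.
\bibitem{swfu} M. Storath, A. Weinmann, J. Frikel, and M. Unser, ``Joint image reconstruction and segmentation using the Potts model,'' arXiv:1405.5850, 2014.
\bibitem{ksw} L. Kiefer, M. Storath, and A. Weinmann, ``Iterative Potts minimization for the recovery of signals with discontinuities from indirect measurements -- the multivariate case,'' arXiv:1812.00862, 2018.
\bibitem{jllo} M. Jacobs, F. L\'eger, W. Li, and S. Osher, ``Solving large-scale optimization problems with a convergence rate independent of grid size,'' arXiv:1805.09453, 2018.
\bibitem{hochbaum} D. S. Hochbaum, ``An efficient algorithm for image segmentation, Markov random fields and related problems,'' \emph{J. ACM}, vol. 48, 2001.
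\bibitem{flow} L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva, ``Maximum flow and minimum-cost flow in almost-linear time,'' in \emph{Proc. IEEE FOCS}, 2022.
\bibitem{cm} M. Crandall and A. Majda, ``The method of fractional steps for conservation laws,'' \emph{Numer. Math.}, vol. 34, 1980.
\bibitem{brezis} H. Brezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.
\bibitem{fista} A. Beck and M. Teboulle, ``A fast iterative shrinkage-thresholding algorithm for linear inverse problems,'' \emph{SIAM J. Imaging Sci.}, vol. 2, 2009.
\bibitem{arora} S. Arora, ``Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems,'' \emph{J. ACM}, vol. 45, 1998.
\bibitem{gobbino} M. Gobbino, ``Finite difference approximation of the Mumford--Shah functional,'' \emph{Comm. Pure Appl. Math.}, vol. 51, 1998.
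\bibitem{dgcl} E. De Giorgi, M. Carriero, and A. Leaci, ``Existence theorem for a minimum problem with free discontinuity set,'' \emph{Arch. Ration. Mech. Anal.}, vol. 108, 1989.
\end{thebibliography}
\end{document}
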